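# The Price of Symmetry in Square PCA and MCA Networks: A Cubic Sample Bound for One Hidden Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bigradient algorithm of Wang and Karhunen has a hierarchic form, which ranks the neurons, and a symmetric form, which does not. Their experiments suggest that a nonlinearity can replace the hierarchy. We determine the cost of this replacement for a randomly initialized network with $n$ inputs and $n$ neurons. The samples are independent and Gaussian, with covariance $I+\delta uu^T$ and $n^{-O(1)}\le|\delta|\le1/2$. The hierarchic algorithm finds $u$ from $n^{1+o(1)}\delta^{-2}$ samples. We prove that $n^{3-o(1)}\delta^{-4}$ samples are needed by every rule that applies to the weights an orthogonal transformation computed from the current outputs, without regard to the order or signs of the neurons. The nonlinearities and gains are arbitrary, and may even be chosen with knowledge of $u$. The orthonormalized hard-limiting rule attains the bound. The same threshold holds for the unmodified symmetric algorithm with the tanh nonlinearity and a small constant gain. The lower bound also extends to the separation of one smooth non-Gaussian source.

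## 1. Introduction

Principal and Minor Component Analysis (PCA and MCA) seek the eigenvectors belonging to the extreme eigenvalues of the covariance matrix $\mathbf C=E\{xx^T\}$ of an $n$-dimensional input. A single Hebbian neuron can learn the principal eigenvector [8]. If the eigenvalues are bounded and the gap is $\delta$, about $n/\delta^2$ samples suffice [5]. Several eigenvectors are usually obtained by ranking the neurons and orthogonalizing each against its predecessors [11].

Wang and Karhunen [12] gave their bigradient algorithm both in this hierarchic form and in a symmetric form. With a linear learning function, the symmetric form identifies only a subspace. In Sec. 4 of their paper they report that with the hard-limiting function it finds the individual minor eigenvectors, in arbitrary order. This raises the question of whether some symmetric rule can be as efficient as the hierarchic one.

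Earlier work on this question concerns particular algorithms. Möller [7] observed slow convergence of fully symmetric PCA rules for close eigenvalues, and modified them to gain speed. Ben Arous, Gheissari and Jagannath [2] proved sample lower bounds for online gradient learning of one weight vector, with a fixed loss and a restricted gain. Their theory gives a threshold of about $n^3$ for one non-Gaussian source. That threshold is not intrinsic: Ricci, Bardone and Goldt [9] lower it to about $n^2$ by changing the loss. Orthogonalized networks for several sources are analyzed in Ref. 4. Abbe and Boix-Adserà [1] derive lower bounds for noisy gradient descent from its equivariance under transformations of the input. We share their idea of averaging over a group, but our group acts on the neurons.

In this paper, we give a lower bound for all symmetric rules on square orthogonal weight matrices, when the data have one hidden direction. To our knowledge it is the first such bound. It assumes no gradient structure, smoothness of the rule, added noise or limit on the gain. For Gaussian data it is sharp up to a factor $n^{o(1)}$, and shows that giving up the hierarchy multiplies the number of samples by about $n^2/\delta^2$.

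Section 2 defines the model and states the general bound. Section 3 treats the bigradient algorithm itself and gives matching upper bounds. Section 4 contains examples, and Sec. 5 the conclusions. The proofs are in Appendix A.

## 2. A Lower Bound for Symmetric Rules

### 2.1. *The learning problem*

The inputs $x_1,x_2,\dots$ are independent. Each has density $\ell(u^Tx)$ with respect to the standard Gaussian distribution on $\mathbb R^n$, where $u$ is an unknown unit vector and $\ell$ is even and four times continuously differentiable. With $Z$ a standard Gaussian scalar, put

$$\delta=E\{(u^Tx)^2\}-1=E\{\ell''(Z)\},\qquad \kappa^2=E\{\ell^{(4)}(Z)^2\}.$$

Thus $\mathbf C=I+\delta uu^T$. We assume throughout that

$$|\delta|\le\tfrac12,\qquad |\ell^{(r)}(t)|\le Me^{t^2/5}\quad(r=0,\dots,4).\tag{1}$$

The function $\ell$ may depend on $n$, but $M$ is fixed. We also fix $\varepsilon\in(0,1/10)$, $A\ge1$ and $\gamma\in(0,1)$.

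The weight matrix $W=[w(1),\dots,w(n)]$ is square. Its initial value $W_1$ is a uniformly random orthogonal matrix, independent of the inputs. Progress is measured by the overlap of the best neuron,

$$\operatorname{ov}(W)=\max_j\frac{|u^Tw(j)|}{\|w(j)\|}.$$

### 2.2. *Symmetric rules*

The symmetric bigradient algorithm, Eq. (19) of Ref. 12, is

$$W_{k+1}=W_k+\alpha\,x_k\,g(W_k^Tx_k)^T+\gamma W_k(I-W_k^TW_k),\tag{2}$$

where the odd function $g$ acts entrywise. The hierarchic algorithm keeps only the upper triangle of $I-W_k^TW_k$, including the diagonal.

Near the orthogonal matrices, repetition of the normalizing step converges to $\operatorname{pol}(W)=W(W^TW)^{-1/2}$; compare Ref. 3. With $y_k=W_k^Tx_k$, the *orthonormalized* algorithm is therefore

$$W_{k+1}=W_kR(y_k),\qquad R(y)=\operatorname{pol}\big(I+\alpha\,y\,g(y)^T\big).\tag{3}$$

We set $R(y)=I$ if the matrix in parentheses is singular.

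More generally, a *symmetric rule* is any recursion

$$W_{k+1}=W_kR_k(y_k),\qquad R_k(Py)=PR_k(y)P^T,\tag{4}$$

where $R_k$ is a measurable map into the orthogonal matrices and the identity holds for every signed permutation matrix $P$. The map $R_k$ must be selected before $x_k$ is drawn. It may depend on all earlier data, on independent random numbers, and on $u$ and $\ell$. In particular, Eq. (4) includes Eq. (3) with any adaptive choice of gains and odd nonlinearities.

### 2.3. *The lower bound*

**Theorem 1.** *Assume Eq. (1), let $n$ be sufficiently large in terms of $\varepsilon,A,M$, and let*

$$N\le\min\{n^A,\ n^{3-8\varepsilon}\kappa^{-2}\}.\tag{5}$$

*For every symmetric rule (4), with probability at least $1-1/n$,*

$$\operatorname{ov}(W_k)\le n^{-1/2+\varepsilon}\quad\text{for all }k\le N.$$

Every orthogonal matrix has overlap at least $n^{-1/2}$, so no neuron makes appreciable progress during these $N$ steps.

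The mechanism can be seen in a pair of neurons. A quarter turn in their plane only changes their order and signs. However, it negates $y_iy_j$ and $y_i^2-y_j^2$, the second-order statistics that indicate how the pair should rotate. A symmetric rule must therefore use a fourth-order signal. The proof shows that any update, small or large, also spreads $u$ over the neurons, and it balances these two effects.

## 3. The Bigradient Algorithm

### 3.1. *Inexact normalization*

The algorithm (2) keeps its weights only approximately orthonormal, so it is not of the form (4). We treat it for the tanh nonlinearity with constant gains, the configuration used for source separation in Ref. 12.

**Theorem 2.** *Assume Eqs. (1) and (5), and let $n$ be sufficiently large in terms of $\varepsilon,A,M,\gamma$. Run Eq. (2) with $g=\tanh$ and a constant gain $|\alpha|\le n^{-1-\varepsilon}$. With probability at least $1-1/n$, we have $\operatorname{ov}(W_k)\le2n^{-1/2+\varepsilon}$ for all $k\le N$.*

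### 3.2. *Matching upper bounds*

**Theorem 3.** *Let the inputs be Gaussian, with $n^{-A}\le|\delta|\le1/2$. In each of the following cases, $\operatorname{ov}(W_N)\ge1-n^{-\varepsilon}$ with probability tending to one as $n\to\infty$.*

*(a) The rule is Eq. (3) with $g=\operatorname{sign}$ or $\tanh$, or Eq. (2) with $g=\tanh$, and*

$$\alpha=-\delta^2n^{-2-6\varepsilon},\qquad N=\lceil n^{3+9\varepsilon}\delta^{-4}\rceil.$$

*(b) The rule is the hierarchic algorithm with $g=\operatorname{sign}$ or $\tanh$, and*

$$\alpha=\delta n^{-1-6\varepsilon},\qquad N=\lceil n^{1+9\varepsilon}\delta^{-2}\rceil.$$

Part (b) is the familiar one-neuron rate [2, 5], proved here for comparison. In part (a) the gain is anti-Hebbian whether $u$ is the principal or the minor eigenvector.

## 4. Examples

**Example 1.** For Gaussian inputs with $|\delta|\le 1/2$,

$$\ell(t)=(1+\delta)^{-1/2}\exp\frac{\delta t^2}{2(1+\delta)},$$

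and Eq. (1) holds with an absolute $M$. The normalized Hermite coefficients of $\ell$ satisfy $c_{2r}^2=\binom{2r}{r}4^{-r}\delta^{2r}$, and the odd ones vanish. Since

$$\kappa^2=\sum_r r(r-1)(r-2)(r-3)c_r^2,\tag{6}$$

$\kappa^2$ is of order $\delta^4$. For $|\delta|\ge n^{-A}$, the best symmetric rule therefore needs $n^{3+o(1)}\delta^{-4}$ samples. The hard limiter proposed in Ref. 12 is optimal among the rules (4), up to a factor $n^{o(1)}$.

**Example 2.** Let $u^Tx=(\sqrt\beta\,\nu+Z)/\sqrt{1+\beta}$, where $\nu$ is an independent random sign and $\beta>0$ is fixed. This is the whitened source model of Ref. 9. Here $\delta=0$, and $\ell$ and its first four derivatives are bounded. Every symmetric rule needs $n^{3-o(1)}$ samples. Thus the reduction to about $n^2$ obtained in Ref. 9 for one neuron is impossible within the class (4).

## 5. Conclusions

For a square network and Gaussian data with one distinguished eigenvalue, a nonlinearity can replace the hierarchy, but at a cost of about $n^2/\delta^2$ in the number of samples. No choice of gain or nonlinearity removes this cost within the class (4).

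The results do not cover fewer neurons than inputs, general spectra, batch updates, or the hard limiter in Eq. (2). They also exclude rules in which each neuron uses its own running statistics, since such statistics can serve as labels.

## Appendix A

The constants $C,c>0$ depend only on $\varepsilon,A,M,\gamma$, and $n$ is large. An event is *negligible* if its probability is $o(n^{-r})$ for every $r$, uniformly in the current state. We write $X\prec Y$ if $|X|\le Y\log^Cn$ outside a negligible event. By Eq. (1), $E\{\ell(Z)^2\}\le C$. By the Cauchy–Schwarz inequality, an event that is negligible for one standard Gaussian input is therefore negligible for one actual input.

Fix an even integer $q\ge12$ with $q\varepsilon\ge A+3$, and put $m(a)=n^{-1}\sum_ia_i^q$. For an orthogonal matrix $R$, let $R^\circ$ have entries $R_{ip}^{q-1}$, and define

$$H=R(R^\circ)^T,\qquad d_i=1-H_{ii}=1-\sum_pR_{ip}^q,\qquad D=\sum_id_i\in[0,n].$$

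Let $H^s$ and $H^a$ be the symmetric and antisymmetric parts of $H$.

**Lemma 1.** *We have $\|H^a\|_F^2\le2D$, and for every $y$,*

$$\sum_{i\ne j}|H^s_{ji}|\,|y_iy_j|\le\Big(\frac{10\|y\|^2}{9(q-2)}+22\|y\|\,\|y\|_\infty\Big)D.$$

*Proof.* The absolute row and column sums of $R^\circ$ are at most one, so $\|H\|\le1$. Hence $\|H^a\|_F^2\le\|H-I\|_F^2\le2n-2\operatorname{tr}H=2D$.

Let $J=\{i:d_i\le1/10\}$. For $i\in J$ we have $\max_p|R_{ip}|^{q-2}\ge1-d_i$. These maximal entries exceed $1/\sqrt2$ in modulus, so they lie in distinct columns. Multiplying $R$ on the right by a signed permutation does not change $H$. We may thus assume that they are the diagonal entries $R_{ii}=1-t_i>0$. Then

$$(q-2)t_i\le-\log(1-d_i)\le\tfrac{10}9d_i.$$

Row $i$ of $R^\circ$ differs from $e_i^T$ by at most $(q-1)t_i+2t_i\le2d_i$ in the $1$-norm. Therefore $\|(H-R)e_i\|\le2d_i$.

The matrix $I-(R+R^T)/2$ is positive semidefinite, so $|R_{ij}+R_{ji}|/2\le\sqrt{t_it_j}$ for distinct $i,j\in J$. Such pairs contribute at most $\|y\|^2\sum_Jt_i+2D\|y\|\|y\|_\infty$. At most $10D$ indices lie outside $J$. Since $\|H^s\|\le1$, the remaining pairs contribute at most $20D\|y\|\|y\|_\infty$. ∎

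In the next two lemmas, $a$ is fixed with $\|a\|^2=n$, and $\mu=m(a)$. Let $b=Pa$ for a uniformly random signed permutation $P$. Write $b_i=\sigma_i|b_i|$, and let $E_\sigma$ average over the independent signs only. Lemma 2 is an estimate of Rosenthal type [10].

**Lemma 2.** *For a unit vector $r$, let*

$$\rho(r)=(r^Tb)^q-\sum_i(r_ib_i)^q-q\sum_{i\ne j}(r_ib_i)^{q-1}r_jb_j.$$

*Then $E\{(E_\sigma\rho(r)^2)^{1/2}\}\le C\mu^{1-2/q}\big(1-\sum_ir_i^q\big)$.*

*Proof.* Fix the moduli of $b$, and number $z_i=r_ib_i$ so that $|z_1|$ is largest. Put $s=\sum_{i\ge2}z_i$ and $V=\sum_{i\ge2}z_i^2$. Then

$$\rho=\big[(z_1+s)^q-z_1^q-qz_1^{q-1}s\big]-\sum_{i\ge2}z_i^q-q\sum_{i\ge2}z_i^{q-1}(z_1+s-z_i).$$

The bracket has modulus at most $C(z_1^{q-2}s^2+s^q)$. Also $|z_1|V^{(q-1)/2}\le z_1^{q-2}V+V^{q/2}$. Khintchine's inequality gives

$$(E_\sigma\rho^2)^{1/2}\le C\big(z_1^{q-2}V+V^{q/2}\big).$$

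Let $U=\sum_{i\ne j}r_i^2r_j^2b_i^{q-2}b_j^2$. Then $z_1^{q-2}V\le U$. Moreover $V^2\le\sum_{i\ne j}z_i^2z_j^2$, so Jensen's inequality and the arithmetic–geometric mean inequality give

$$V^{q/2}\le\sum_{i\ne j}r_i^2r_j^2|b_ib_j|^{q/2}\le U.$$

Finally, $E\{b_i^{q-2}b_j^2\}\le2\mu^{1-2/q}$ for $i\ne j$, and $\sum_{i\ne j}r_i^2r_j^2=1-\sum r_i^4\le1-\sum r_i^q$. ∎

**Lemma 3.** *Suppose also that $\|a\|_\infty\le n^\varepsilon$. Let $R(\cdot)$ have the symmetry in Eq. (4), and let $\bar D$ be the mean of $D$ for $R(y)$ with $y$ standard Gaussian. If instead $y$ has density $\ell(y^Ta/\sqrt n)$ with respect to that distribution, then*

$$E\{m(R(y)^Ta)\}\le\Big(1+C\kappa^2n^{8\varepsilon-3}-\frac{\bar D}{10n}\Big)\mu+C.\tag{7}$$

*Proof.* Substitute $y\mapsto P^Ty$ and average over $P$. The left side becomes $E\{\ell(z)\,m(R(y)^Tb)\}$, where now $y$ is standard Gaussian and independent of $b$, and $z=y^Tb/\sqrt n$. We have $E\{\ell(z)\}=1$ and

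$$n\,m(R^Tb)-n\mu=T_1+T_2+T_3+T_4,$$

where

$$T_1=-\sum_id_ib_i^q,\qquad T_2=q\sum_{i\ne j}H^s_{ji}b_jb_i^{q-1},$$

$$T_3=\sum_p\rho(Re_p),\qquad T_4=q\sum_{i\ne j}H^a_{ji}b_jb_i^{q-1}.$$

*A typical event.* Put $t_i=y_i|b_i|/\sqrt n$, so that $z=\sum\sigma_it_i$. Let $\mathcal G$ be the event that $\|y\|_\infty\le\log n$ and that both $\|y\|^2/n$ and $\sum t_i^2$ lie within $1/\log n$ of one. It does not involve the signs. Its complement is negligible by Gaussian tail bounds and Bernstein's inequality, because $b_i^2/n\le n^{2\varepsilon-1}$. Each $T_r$ is bounded by a power of $n$. We may therefore restrict the first three terms to $\mathcal G$ at a cost of $o(1)$.

On $\mathcal G$ we have $\max|t_i|=o(1)$. The central limit theorem thus applies uniformly to $z$ under $E_\sigma$. The sub-Gaussian bound for random signs gives $E_\sigma e^{0.45z^2}\le C$. Together with Eq. (1), this yields

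$$E_\sigma\ell(z)=1+o(1),\qquad E_\sigma\ell''(z)=\delta+o(1),\qquad E_\sigma\ell(z)^2\le C.\tag{8}$$

The same estimates hold when two terms of $z$ are replaced by numbers of size $o(1)$.

*The term $T_1$.* By Eq. (8) and independence, its contribution is at most $-(1-o(1))\mu\bar D+o(1)$.

*The term $T_2$.* Let $z_0=z-\sigma_it_i-\sigma_jt_j$. Then

$$E_\sigma\{\sigma_i\sigma_j\ell(z)\}=\frac14\int_{-t_i}^{t_i}\!\int_{-t_j}^{t_j}E_\sigma\ell''(z_0+s+s')\,ds'\,ds=t_it_j(\delta+o(1)).$$

Hence, on $\mathcal G$,

$$E_\sigma\{\ell(z)b_jb_i^{q-1}\}=(\delta+o(1))\,y_iy_j\,b_j^2b_i^q/n.$$

Take absolute values and use $E\{b_j^2b_i^q\}\le n\mu/(n-1)$. By Lemma 1, the contribution is at most

$$\Big(\frac q2\cdot\frac{10}{9(q-2)}+o(1)\Big)\mu\bar D\le\Big(\frac23+o(1)\Big)\mu\bar D.$$

*The term $T_3$.* By Eq. (8) and Lemma 2, its contribution is at most $C\mu^{1-2/q}\bar D$. By Young's inequality and $\bar D\le n$, this is at most $\mu\bar D/10+Cn$.

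*The term $T_4$.* Here we do not restrict to $\mathcal G$. Its contribution is $q\sum_{i\ne j}E\{H^a_{ji}(y)B_{ji}(y)\}$, where

$$B_{ji}(y)=E_b\{\ell(z)\phi(b)\},\qquad\phi(b)=\tfrac12\big(b_jb_i^{q-1}-b_ib_j^{q-1}\big).$$

Let $\Gamma$ be the group of eight signed permutations of coordinates $i,j$. For $O\in\Gamma$ we have $\phi(Ob)=\det(O)\phi(b)$. Consequently

$$B_{ji}(y)=E_b\{\phi(b)\Lambda_b(y)\},\qquad\Lambda_b(y)=\frac18\sum_{O\in\Gamma}\det(O)\,\ell(y^TOb/\sqrt n).$$

Let $K(t)=\sum c_r^2t^r$, where the $c_r$ are the normalized Hermite coefficients of $\ell$. Gaussian integration by parts gives Eq. (6) for every $\ell$ satisfying Eq. (1). Hence $|K^{(4)}|\le\kappa^2$ on $[-1,1]$. By orthogonality of the Hermite polynomials,

$$E_y\{\Lambda_b^2\}=\frac18\sum_{O\in\Gamma}\det(O)K(b^TOb/n).$$

Write $b^TOb/n=1-\tau+s_O$, where $\tau=(b_i^2+b_j^2)/n\le2n^{2\varepsilon-1}$. For the four rotations, $s_O$ takes the values $\tau,-\tau,0,0$. For the four reflections it takes the values $\pm(b_i^2-b_j^2)/n$ and $\pm2b_ib_j/n$. Therefore

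$$\sum_{O\in\Gamma}\det(O)s_O^r=0\qquad(r=0,1,2,3).$$

Taylor's formula at $1-\tau$ gives $E_y\{\Lambda_b^2\}\le\kappa^2\tau^4/24$. Hölder's inequality gives $E|\phi(b)|\le\mu$, so Minkowski's inequality yields $E\{B_{ji}^2\}\le\kappa^2\mu^2n^{8\varepsilon-4}$. By Lemma 1, the contribution of $T_4$ is at most

$$q\sqrt{2\bar D}\,\kappa\mu n^{4\varepsilon-1}\le\mu\bar D/10+C\kappa^2\mu n^{8\varepsilon-2}.$$

The coefficients of $\mu\bar D$ sum to $-2/15+o(1)$. Division by $n$ proves Eq. (7). ∎

### Proof of Theorem 1

Let $a_k=\sqrt n\,W_k^Tu$, so that $a_{k+1}=R_k(y_k)^Ta_k$. Given the past and $R_k$, the vector $y_k$ has density $\ell(y^Ta_k/\sqrt n)$. Let $T$ be the first $k$ with $\|a_k\|_\infty>n^\varepsilon$, and put $X_k=m(a_{\min(k,T)})$. By Eqs. (5) and (7),

$$E\{X_{k+1}\}\le(1+C/N)E\{X_k\}+C.$$

The random start gives $E\{X_1\}\le C$, so $E\{X_N\}\le CN$. If $T\le N$, then $X_N\ge n^{q\varepsilon-1}$. Thus

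$$\Pr(T\le N)\le Cn^{A+1-q\varepsilon}\le Cn^{-2}.\qquad∎$$

The next lemma compares Eq. (2) with Eq. (3).

**Lemma 4.** *Run Eq. (2) with $g=\tanh$ and $|\alpha|\le n^{-1-\varepsilon}$ for a number of steps bounded by a fixed power of $n$. Write $W_k=Q_kS_k$, with $Q_k$ orthogonal and $S_k$ positive semidefinite. Put $v_k=Q_k^Tu$ and $h=|\alpha|\sqrt n$. With $R$ as in Eq. (3), at all these steps*

$$\max_j\|(S_k-I)e_j\|\prec h,\qquad\|v_{k+1}-R(Q_k^Tx_k)^Tv_k\|_\infty\prec|\alpha|h.\tag{9}$$

*Proof.* We omit $k$ and mark the next iterate by $+$. Put $G=S^2-I$ and $C_0=6/(1-|1-2\gamma|)$. We show by induction that, outside a negligible event,

$$\|Ge\|\le C_0h\log n\qquad\text{for }e\in\{e_1,\dots,e_n,v\}.\tag{10}$$

Initially $G=0$. Assume Eq. (10), which implies $\|G\|\prec\sqrt n\,h\le n^{-\varepsilon}$. Put $y=Q^Tx$, $s=g(Sy)$ and $F=S(I-\gamma G)-I$. Then

$$W_+=Q(I+F+\alpha ys^T).$$

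Both $F$ and $S-I$ equal $G$ times a bounded function of $G$, so they satisfy Eq. (10) up to a constant.

For a fixed vector $w$, the quantities $w^Ty$, $w^Ts$ and $w^Tg(y)$ are odd functions of $y$ with Lipschitz constant at most $2\|w\|$. By Gaussian concentration, each is at most $\|w\|\log n$ in modulus outside a negligible event. We may also assume $\|y\|\le2\sqrt n$. For $p\in\{y,s\}$, it follows coordinatewise that $\|Fp\|\prec\sqrt n\,h$. Thus $\|F\|$ and $\|Fp\|$ are at most $\tau=n^{-\varepsilon/2}$. For $p,p'\in\{y,s\}$, for $e$ as in Eq. (10), and simultaneously for all $t\ge1$,

$$e^Tp\prec1,\quad|p^Tp'|\le4n,\quad e^TF^tp\prec h\tau^{t-1},\quad p^TF^tp'\prec nh\tau^{t-1}.\tag{11}$$

*Removing $F$.* Expand

$$\operatorname{pol}(I+Y)=(I+Y)(I+Y+Y^T+Y^TY)^{-1/2},\qquad Y=F+\alpha ys^T,$$

in words in the letters $F$, $\alpha ys^T$ and $\alpha sy^T$. The absolute coefficients of the words of length $r$ sum to at most $C^r$. The nonempty words in $F$ alone sum to zero, because $\operatorname{pol}(I+F)=I$.

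Any other nonempty word, placed between $v^T$ and $e_j$, factors into a power of $\alpha$ and scalars of the types in Eq. (11). If it has length $r$ and no $F$, it is $\prec|\alpha|(4|\alpha|n)^{r-1}$. If it contains $F$, it is $\prec|\alpha|h\tau^{r-2}$. To see this, keep the factor $h$ from one block of $F$'s, and use $h\log^Cn\le\tau$ for the other blocks. These estimates are uniform in $r$. Summing them gives $\|v_+-v\|_\infty\prec|\alpha|$, and shows that deleting $F$ changes each entry of $v_+$ by $\prec|\alpha|h$.

*Replacing $s$ by $g(y)$.* Put $L=S-I$ and $d=s-g(y)$. Then $|d_j|\le|(Ly)_j|\prec h$. Taylor's formula gives

$$v^Td=\sum_iy_i\chi_i+d',\qquad\chi_i=\sum_jL_{ij}v_jg'(y_j),\qquad d'\prec\sqrt n\,h^2\le h.$$

For standard Gaussian $y$, Hoeffding's inequality gives $\chi_i\prec|(Lv)_i|+(\sum_jL_{ij}^2v_j^2)^{1/2}$. Hence $\|\chi\|\prec h$ by Eq. (10). Since $g'$ is even, $\chi$ does not depend on the signs of the $y_i$. Hoeffding's inequality for these signs gives $v^Td\prec h$.

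Replacing one occurrence of $s$ by $d$ in a word without $F$ therefore gains a factor $\prec h$. Telescoping over the occurrences and summing over the words proves Eq. (9) for this step.

*The induction.* We have

$$G_+=(I+G)(I-\gamma G)^2-I+\alpha\big[(I+F)ys^T+sy^T(I+F)\big]+\alpha^2\|y\|^2ss^T.$$

For $e$ as in Eq. (10), this gives

$$\|G_+e\|\le(|1-2\gamma|+o(1))\|Ge\|+5h\log n\le(C_0-\tfrac12)h\log n.$$

Finally, $\|G_+(v_+-v)\|\prec n^{-\varepsilon}h$, so Eq. (10) also holds for $v_+$. A union bound over the steps completes the proof. ∎

### Proof of Theorem 2

The case $\alpha=0$ follows from Theorem 1, so let $\omega=\alpha^2n>0$. For standard Gaussian $y$ and $s=\tanh(y)$, with probability at least $1/2$ we have $\|y\|\le2\sqrt n$ and $\|ys^T-sy^T\|_F\ge cn$. The second bound follows from the law of large numbers, because tanh is not linear.

On this event, the matrix in Eq. (3) satisfies

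$$R-I=\tfrac\alpha2(ys^T-sy^T)+O(\alpha^2n^2)$$

in Frobenius norm. Each row of $R$ has its largest entry on the diagonal, so $d_i\ge1-R_{ii}$. Therefore $D\ge\|R-I\|_F^2/2\ge c\alpha^2n^2$, and $\bar D/n\ge c\omega$.

Put $a_k=\sqrt n\,v_k$. By Lemma 4, each entry of $a_{k+1}$ differs from that given by the symmetric rule (3) by some $\xi$ with $|\xi|\le\omega\log^Cn$. For a constant $\lambda>0$, convexity gives

$$(t+\xi)^q\le(1-\lambda\omega)^{1-q}t^q+\lambda\omega\big(\xi/(\lambda\omega)\big)^q.$$

The last term is $o(1)$, since $\omega\le1/n$. For small $\lambda$, the factor $(1-\lambda\omega)^{1-q}$ is absorbed by the negative term in Eq. (7).

Define $X_k$ as in the proof of Theorem 1, but set it to zero once Eq. (9) fails. It obeys the same recursion. Thus $\|v_k\|_\infty\le n^{-1/2+\varepsilon}$ for all $k\le N$, with probability $1-O(n^{-2})$. Since $W_k^Tu=S_kv_k$ and $h\le n^{-1/2-\varepsilon}$, the first part of Eq. (9) gives the theorem. ∎

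### Proof of Theorem 3

We separate drift from martingale noise as in Ref. 2, and compare pairs of coordinates as in Ref. 6. Put $\theta=n^{-\varepsilon}$ and $t_0=\theta/\sqrt n$. In both parts, $N$ and $1/|\alpha|$ are bounded by powers of $n$, and $\alpha^2N\le2\theta^3/n$.

The coordinates considered below have increments $\prec|\alpha|$. Split each increment into its conditional mean and a martingale difference. For Eq. (2), make this split for the comparison step in Eq. (9), and count the error as part of the drift. Azuma's inequality, after truncation on negligible events, shows that the martingales stay $\prec|\alpha|\sqrt N$, and hence $o(t_0)$, up to time $N$. Outside a negligible event, each coordinate, and each sum or difference of two, then has the following properties.

1. It cannot cross downward an interval of length $t_0$ on which its drift is nonnegative. To see this, consider the last time it was at or above the top of the interval.
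2. Suppose it starts at or above $t\ge2t_0$, and its drift is at least $f>0$ on $[t/2,t']$, where $t'\le2t$. Then it reaches $t'$ within $2t/f+1$ steps.

*Part (a).* Let $v=W^Tu$ and $y=W^Tx$. For Eq. (2), use $Q$ in place of $W$. Then $y$ is Gaussian with covariance $I+\delta vv^T$. With $s=g(y)$ and $i\ne j$,

$$E\{y_is_j\}=\delta v_iv_j\,\psi(1+\delta v_j^2).$$

Here $\psi(t)=\sqrt{2/(\pi t)}$ for the hard limiter, and $\psi(t)=E\{\operatorname{sech}^2(\sqrt t\,Z)\}$ for tanh. In both cases $-\psi'\ge c$ on $[1/2,3/2]$.

Use the expansion in Lemma 4 with $F=0$. It also applies to the hard limiter, since $v^Ts\prec1$ by Hoeffding's inequality. The linear term is $\frac\alpha2(s\,y^Tv-y\,s^Tv)$. Its $j$th entry has mean

$$f_j=\eta\,v_j(\pi_j-\bar\pi),$$

where

$$\eta=|\alpha|\delta^2,\qquad\pi_j=-\frac{\psi(1+\delta v_j^2)}{2\delta},\qquad\bar\pi=\sum_iv_i^2\pi_i.$$

As a function of $v_j^2$, the quantity $\pi_j$ has derivative at least $c$.

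A word of length two contributes a multiple of $\alpha^2(p_2^Tp_3)(p_1)_j\,p_4^Tv$, with all $p_r\in\{y,s\}$. The factor $p_2^Tp_3$ differs from a constant times $n$ by $\prec\sqrt n$. By the Hermite expansion, $E\{(p_1)_j(p_4)_i\}=O(|v_iv_j|)$ for $i\ne j$. Hence $E\{(p_1)_j\,p_4^Tv\}=O(|v_j|)$. Longer words contribute $\prec|\alpha|^3n^2\le\alpha^2$. The drift of $v_j$ thus differs from $f_j$ by

$$\prec\alpha^2n\big(|v_j|+n^{-1/2}\big).\tag{12}$$

This bound includes the error in Eq. (9).

The two largest moduli of $n$ independent standard Gaussians differ by an amount of order $(\log n)^{-1/2}$ in probability. With probability tending to one, we may therefore relabel so that initially $v_1-|v_j|\ge2t_0$ for every $j>1$.

Consider the region in which all these differences are at least $t_0$. There $v_1\ge n^{-1/2}$ and $\pi_1-\pi_j\ge ct_0v_1$, and the error (12) is $o(\eta\theta t_0v_1^2)$. If $v_1-\sigma v_j\le2t_0$ for a sign $\sigma$, then $\sigma v_j\ge v_1/2$, and

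$$f_1-\sigma f_j=\eta\big[(v_1-\sigma v_j)(\pi_1-\bar\pi)+\sigma v_j(\pi_1-\pi_j)\big]\ge c\eta t_0v_1^2.$$

By property 1, applied up to the first exit, the process remains in the region.

While $v_1\le1-\theta/2$, we have

$$f_1\ge c\eta t_0v_1^2(1-v_1^2)\ge c\eta\theta t_0v_1^2.$$

By property 2, doubling $v_1$ from a level $t$, or reaching $1-\theta/2$, takes at most $C/(\eta\theta t_0t)$ steps. The sum over dyadic levels starting at $n^{-1/2}$ is at most $Cn/(\eta\theta^2)=o(N)$. Afterwards, property 1 keeps $v_1\ge1-\theta/2-t_0$. For Eq. (2), the first bound in Eq. (9) shows that the overlap of this neuron is $v_1+o(\theta)$. This proves (a).

*Part (b).* The first neuron evolves independently of the others. Write its weight as $r\hat w$, with $\|\hat w\|=1$, and put

$$y=\hat w^Tx,\qquad\tilde r=r\big(1+\gamma(1-r^2)\big),\qquad s=g(ry)/\tilde r.$$

Then $w_+=\tilde r(\hat w+\alpha sx)$. The map $r\mapsto\tilde r$ contracts near one. Hence $r=1+O(|\alpha|\sqrt n)$ throughout, outside a negligible event.

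For $v=u^T\hat w$, expansion of the normalization gives

$$v_+-v-\alpha s(u^Tx-vy)\prec\alpha^2(n|v|+1).$$

By Gaussian regression, the linear term has mean

$$\alpha\delta\,v(1-v^2)\,E\{sy\}/E\{y^2\},$$

and the last ratio is at least $c$. On $[t_0,1-\theta/2]$, the drift is therefore at least $c\alpha\delta\theta v$.

Initially $|v|\ge2t_0$ with probability tending to one, and we may take $v>0$. By property 2, the level $1-\theta/2$ is reached within $C\log n/(\alpha\delta\theta)=o(N)$ steps. Property 1 then keeps $v\ge1-\theta$ up to time $N$. ∎

## References

1. E. Abbe and E. Boix-Adserà 2022, "On the non-universality of deep learning: Quantifying the cost of symmetry," arXiv:2208.03113.
2. G. Ben Arous, R. Gheissari and A. Jagannath 2021, "Online stochastic gradient descent on non-convex losses from high-dimensional inference," *J. Machine Learning Research* **22**; arXiv:2003.10409.
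3. Å. Björck and C. Bowie 1971, "An iterative algorithm for computing the best estimate of an orthogonal matrix," *SIAM J. Numer. Anal.* **8**, 358–364.
4. E. I. Genc, S. Demir and Z. Dogan 2026, "Learnability and competition in high-dimensional multi-component ICA," arXiv:2605.08552.
5. P. Jain, C. Jin, S. Kakade, P. Netrapalli and A. Sidford 2016, "Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm," in *Proc. Conf. on Learning Theory*.
6. C. J. Li and M. I. Jordan 2020, "Stochastic approximation for online tensorial independent component analysis," arXiv:2012.14415.
7. R. Möller 2020, "Improved convergence speed of fully symmetric learning rules for principal component analysis," arXiv:2007.09426.
8. E. Oja 1982, "A simplified neuron model as a principal component analyzer," *J. Math. Biol.* **15**, 267–273.
9. F. Ricci, L. Bardone and S. Goldt 2025, "Feature learning from non-Gaussian inputs: The case of Independent Component Analysis in high dimensions," arXiv:2503.23896.
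10. H. P. Rosenthal 1970, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.* **8**, 273–303.
11. T. D. Sanger 1989, "Optimal unsupervised learning in a single-layer linear feedforward neural network," *Neural Networks* **2**, 459–473.
12. L. Wang and J. Karhunen 1996, "A unified neural bigradient algorithm for robust PCA and MCA," *Int. J. Neural Systems* **7**, 53–67.
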